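# Optimal Hilbert Space Representation of Kullback-Leibler Divergence Between Multivariate Gaussian Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Between Gaussian distributions, the Kullback-Leibler (KL) divergence obeys a dimension-free relaxed triangle inequality whose leading term is that of a squared Hilbert distance. We ask how well an actual Hilbert distance can imitate it. Consider any map from $n$-dimensional Gaussians into a Hilbert space that keeps pairs with $\mathrm{KL}\le\Delta$ within distance $1$. Let $R_n(\Delta,T)$ be the supremum of the distance that such a map can guarantee between pairs with $\mathrm{KL}\ge T$. For $T_n\to\infty$, we prove that

$$R_n(\Delta,T_n)\longrightarrow\Bigg(1-\sqrt{\frac{2\sqrt{w}}{1+w}}\Bigg)^{-1/2},\qquad w=-W_0\big(-e^{-1-2\Delta}\big),$$

if and only if $\log T_n=o(n)$. Here $W_0$ is the principal branch of the Lambert function. The limit is achieved by the Hellinger map $p\mapsto\sqrt p$. This map is therefore asymptotically optimal at every subexponential threshold, and at no exponential one. We also show that $R_n(\Delta,T)$ has order $1+(\log T)/n$ for all $n\ge1$ and $T\ge2$. Applications to kernels, hashing and covariance matrices follow.

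## I. Introduction

Many learning methods describe an object by a Gaussian distribution and compare objects by KL divergence. For $P=\mathcal N(\mu_P,\Sigma_P)$ and $Q=\mathcal N(\mu_Q,\Sigma_Q)$ on $\mathbb R^n$,

$$\mathrm{KL}(P\|Q)=\tfrac12\Big(\operatorname{Tr}(\Sigma_Q^{-1}\Sigma_P)-n-\log\det(\Sigma_Q^{-1}\Sigma_P)+|\Sigma_Q^{-1/2}(\mu_P-\mu_Q)|^2\Big).$$

Zhang *et al.* [1] showed that this quantity is approximately symmetric and satisfies a relaxed triangle inequality, with bounds that do not involve $n$. Xiao *et al.* [2] found the sharp inequality. If $\mathrm{KL}(\mathcal N_1\|\mathcal N_2)\le\Delta_1$ and $\mathrm{KL}(\mathcal N_2\|\mathcal N_3)\le\Delta_2$, then

$$\mathrm{KL}(\mathcal N_1\|\mathcal N_3)\le\Delta_1+\Delta_2+\tfrac12\,[w_2(2\Delta_1)-1]\,[w_2(2\Delta_2)-1],\tag{1}$$

where $w_1(t)\le1\le w_2(t)$ are the solutions of $x-\log x=1+t$.

For small arguments, the right side of (1) is $(\sqrt{\Delta_1}+\sqrt{\Delta_2})^2$ to leading order. This is the triangle inequality for squared Hilbert distances. One may therefore hope for a feature map under which bounded divergence means bounded distance and large divergence means large distance, uniformly in $n$. This leads to our question: *if a map into a Hilbert space keeps all pairs with $\mathrm{KL}\le\Delta$ within distance $1$, how far apart can it keep all pairs with $\mathrm{KL}\ge T$, and which map does this best?*

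We call the optimal value the *resolution* $R_n(\Delta,T)$. No invariance, continuity or measurability is required of the map. For Gaussians with one fixed covariance, whitening the mean achieves $\sqrt{T/\Delta}$. The answer for the whole family is very different.

This paper makes three contributions.

1. We find the exact limit of $R_n(\Delta,T_n)$ when $T_n\to\infty$ subexponentially in $n$, and show that the Hellinger map achieves it.
2. We show that the subexponential range is exact. At threshold $e^{cn}$, an explicit map beats the Hellinger map, however small $c>0$ is. In general the resolution has order $1+(\log T)/n$.
3. We deduce the sharp trade-off between the values of a positive definite kernel on near pairs and on far pairs of Gaussians.

Section II discusses earlier work and Section III fixes notation. Section IV states the results and outlines the arguments. Section V contains comparisons and applications, and Section VI concludes. Complete proofs are in the appendices.

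## II. Related Work

Besides [1], [2], Pan *et al.* [3] study the stability of KL divergence when one of the three distributions is not Gaussian. Lee and Ma [4] give dimension-free comparisons between KL divergence and Hellinger distance for Gaussian location mixtures. These works compare prescribed divergences, whereas we optimize over all Hilbert distances.

The inner product of square-root densities is the Bhattacharyya kernel [5]. Sra [6] determined which of its powers are positive definite on centered Gaussians. For $n\ge2$, no power in $(0,1)$ is. Feragen *et al.* [7] give curvature obstructions for kernels built from geodesic distances. Kernels invariant under all linear changes of variables are constrained by Kazhdan's property (T) [8] and by uniform bounds on matrix coefficients [9]. General obstructions to Hilbert space embeddings are surveyed in [10].

Two known ideas enter our proof. The first is to average a Hilbert distance over an amenable group. It is due to Aharoni, Maurey and Mityagin [11], and in the nonabelian case to Gromov (see [12]). The second is to examine how linear maps move the spectral measure of the translations, as in the proofs of relative property (T) by Kazhdan and Burger (see [8], [13]). We also use a standard entropy-increment argument.

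To our knowledge, the exact value of the resolution, its threshold and its order of growth have not been determined before.

## III. Notations

Let $\mathcal G_n$ be the set of nondegenerate Gaussians on $\mathbb R^n$, and let $\Delta,T>0$.

**Definition III.1.** A map $\Phi$ from $\mathcal G_n$ into a real Hilbert space is *$\Delta$-admissible* if $\|\Phi(P)-\Phi(Q)\|\le1$ whenever $\mathrm{KL}(P\|Q)\le\Delta$. The resolution is

$$R_n(\Delta,T)=\sup_{\Phi\ \Delta\text{-admissible}}\ \ \inf_{\mathrm{KL}(P\|Q)\ge T}\|\Phi(P)-\Phi(Q)\|.$$

Let $\Gamma_n$ be the group of affine maps $(L,v):x\mapsto Lx+v$ with $L$ invertible and lower triangular. It acts on $\mathcal G_n$ by push-forward and preserves KL divergence. With $\gamma=\mathcal N(0,I)$, put

$$\kappa(L,v)=\mathrm{KL}\big((L,v)\gamma\,\|\,\gamma\big)=\tfrac12\big(\|L\|_F^2-n-\log\det(LL^\top)+|v|^2\big).$$

**Definition III.2.** A positive definite function $\varphi:\Gamma_n\to(0,1]$ is *regular* if $v\mapsto\varphi(I,v)$ is continuous at $0$, and $\varphi(L,0)=1$ for every diagonal $L$ with entries $\pm1$.

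**Table I: Notations**

| Symbol | Meaning |
|---|---|
| $\mathrm{BC}(P,Q)$ | the Bhattacharyya coefficient $\int\sqrt{pq}$ |
| $\beta(\Delta)$ | $\big(2\sqrt w/(1+w)\big)^{1/2}$ with $w=w_1(2\Delta)=-W_0(-e^{-1-2\Delta})$ |
| $R^*(\Delta)$ | $(1-\beta(\Delta))^{-1/2}$ |
| $M_J(x)$ | the average of $x_k^2$ over the indices $k\in J$ |
| $c,\ C$ | positive constants depending only on $\Delta$, which may change between lines |

## IV. Optimal Resolution

### A. Core Lemma IV.1

The exact upper bound comes from the following statement about the triangular group.

**Lemma IV.1.** *Let $\Delta>0$ and $\alpha,\omega\in[0,1]$. Suppose that for infinitely many $n$ there are regular functions $\varphi_n$ on $\Gamma_n$ and numbers $S_n\ge1$, with $\log S_n=o(n)$, such that*

$$\varphi_n(g)\ge\alpha\quad\text{if }\kappa(g)\le\Delta,\qquad\qquad \varphi_n(I,v)\le\omega\quad\text{if }|v|\ge S_n.$$

*Then $\alpha\le\omega+(1-\omega)\beta(\Delta)$.*

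The proof, given in Appendix D, has four steps.

1. **Passing to frequencies.** On translations, $\varphi_n$ is the characteristic function of a random vector $X$. If $\varphi_n(L,v)$ is large, then $X$ and $L^{-\top}X$ are hard to distinguish (Appendix B).
2. **Finding a flat window.** The subexponential threshold leaves no room for the sizes of the coordinates of $X$ to drift steadily. Hence some interval of coordinates carries nearly equal energy in each of its parts (Appendix C).
3. **Reducing one variance.** We choose $L$ so that it reduces the variance to nearly $w_1(2\Delta)$ in one direction spread across this interval.
4. **Testing.** By the central limit theorem, the components of $X$ and $L^{-\top}X$ in that direction are conditionally almost Gaussian. They can be distinguished as well as two Gaussians can, which produces $\beta(\Delta)$.

### B. Core Theorems

**Theorem IV.2.** *Fix $\Delta>0$ and let $T_n\to\infty$.*

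1. *If $\log T_n=o(n)$, then $R_n(\Delta,T_n)\to R^*(\Delta)$. The limit is achieved by the Hellinger map $\Phi(P)=R^*(\Delta)\sqrt{p/2}\in L^2(\mathbb R^n)$, where $p$ is the density of $P$.*
2. *Otherwise, $\limsup_n R_n(\Delta,T_n)>R^*(\Delta)$.*

The proof, given in Appendix G, has three steps.

1. **Evaluating the Hellinger map.** We bound $\mathrm{BC}$ from both sides in terms of KL divergence (Appendix A).
2. **Averaging an arbitrary map.** Inequality (1) lets us smooth any admissible map at negligible cost. Averaging over $\Gamma_n$ then yields a function to which Lemma IV.1 applies (Appendix E).
3. **Improving the map at exponential thresholds.** We rescale the columns of the Cholesky factor geometrically and randomize their lengths (Appendix F).

The next theorem covers every dimension and threshold.

**Theorem IV.3.** *For every $\Delta>0$ there are $c,C>0$ such that, for all $n\ge1$ and $T\ge2$,*

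$$c\Big(1+\frac{\log T}{n}\Big)\le R_n(\Delta,T)\le C\Big(1+\frac{\log T}{n}\Big).$$

This is proved in Appendix H.

**Remark IV.4.** The proofs show that both upper bounds persist when the infimum in Definition III.1 is restricted to pairs with $\Sigma_P=\Sigma_Q$. Thus tolerating bounded changes of covariance already prevents a map from separating very distant means.

### C. Numerical Values

Table II evaluates the formulas. For example, let a map keep all pairs with $\mathrm{KL}\le1$ within distance $1$. If $n$ is large, it must also place some pair with $\mathrm{KL}\ge e^{n/\log n}$ within distance $1.72$.

**Table II: The optimal resolution**

| $\Delta$ | 0.01 | 0.1 | 1 | 10 |
|---|---|---|---|---|
| $\beta(\Delta)$ | 0.9973 | 0.9699 | 0.6598 | 0.0074 |
| $R^*(\Delta)$ | 19.4 | 5.76 | 1.714 | 1.004 |

## V. Discussions and Applications

### A. Comparison with Existing Results

The supremum in (1) is the same in every dimension and is attained on the line [2]. The resolution behaves differently. It grows like $\log T$ in each fixed dimension, and the ceiling $R^*(\Delta)$ appears only as $n\to\infty$.

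Sra's theorem [6] shows that the Bhattacharyya kernel cannot be widened by taking a fractional power. Theorem IV.2 shows that no other construction improves its worst-case resolution asymptotically, unless the threshold is exponential.

The bounds in [8], [9] require full invariance, which is a real restriction here. For $n\ge3$, property (T) forces every continuous $\mathrm{SL}_n(\mathbb R)$-invariant Hilbert distance on covariances of determinant one to be bounded. By Theorem IV.3, maps without this invariance reach arbitrarily high resolution in the same dimension.

### B. Applications

#### 1) Kernels and hashing

**Corollary V.1.** *Let $\alpha,\omega\in[0,1)$, $T_n\to\infty$ and $\log T_n=o(n)$. For each $n$, let $k_n$ be a real positive definite kernel on $\mathcal G_n$ with $k_n(P,P)=1$. Suppose $k_n\ge\alpha$ on pairs with $\mathrm{KL}\le\Delta$, and $k_n\le\omega$ on pairs with $\mathrm{KL}\ge T_n$. Then*

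$$\alpha\le\omega+(1-\omega)\beta(\Delta).$$

*Proof.* The feature map of $k_n$ has squared distances $2-2k_n$. Hence $R_n(\Delta,T_n)^2\ge(1-\omega)/(1-\alpha)$, and Theorem IV.2 applies. ∎

By Lemma A.1, the kernels $\omega+(1-\omega)\mathrm{BC}$ meet this bound asymptotically. The collision probability of a random hash function is a positive definite kernel with unit diagonal, so the bound also applies to locality-sensitive hashing of Gaussians.

#### 2) Covariance matrices

The Calvo-Oller lift [14] sends $\mathcal N(\mu,\Sigma)$ to the law of $(\zeta\mu+\Sigma^{1/2}Z,\ \zeta)$, where $(Z,\zeta)$ is standard normal in $\mathbb R^{n+1}$. This law is a centered Gaussian. The lift preserves KL divergence, by the chain rule and $\mathbb E\zeta^2=1$.

For $n\ge2$, the resolution of centered Gaussians on $\mathbb R^n$ therefore lies between $R_{n-1}$ and $R_n$. Both theorems thus hold for feature maps of covariance matrices under the log-determinant divergence.

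## VI. Conclusion

Among all Hilbert space representations of high-dimensional Gaussians, the square-root density separates small from large KL divergence best. Its optimality holds exactly in the subexponential range, beyond which the best resolution grows like $(\log T)/n$. We have not determined the exact resolution at thresholds $T=e^{cn}$, where our bounds agree up to constant factors.

## References

[1] Y. Zhang *et al.*, "On the properties of Kullback-Leibler divergence between multivariate Gaussian distributions," *NeurIPS*, 2023; arXiv:2102.05485.

[2] S. Xiao, Y. Zhang, C. Liu, Y. Ding, K. Li, and K. Li, "Relaxed triangle inequality for Kullback-Leibler divergence between multivariate Gaussian distributions," arXiv:2602.02577.

[3] J. Pan *et al.*, "Worst-case optimal $\sqrt\epsilon$-rate stability of KL divergence under perturbations of Gaussian distributions," arXiv:2604.11026.

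[4] J. Lee and C. Ma, "Dimension-free comparison inequalities between $f$-divergences for Gaussian location mixtures," arXiv:2610.25070.

[5] T. Jebara, R. Kondor, and A. Howard, "Probability product kernels," *J. Mach. Learn. Res.*, vol. 5, 2004.

[6] S. Sra, "Positive definite matrices and the S-divergence," *Proc. Amer. Math. Soc.*, vol. 144, 2016.

[7] A. Feragen, F. Lauze, and S. Hauberg, "Geodesic exponential kernels: When curvature and linearity conflict," *CVPR*, 2015.

[8] B. Bekka, P. de la Harpe, and A. Valette, *Kazhdan's Property (T)*. Cambridge University Press, 2008.

[9] H. Oh, "Uniform pointwise bounds for matrix coefficients of unitary representations and applications to Kazhdan constants," *Duke Math. J.*, vol. 113, 2002.

[10] A. Eskenazis, M. Mendel, and A. Naor, "Nonpositive curvature is not coarsely universal," arXiv:1808.02179.

[11] I. Aharoni, B. Maurey, and B. S. Mityagin, "Uniform embeddings of metric spaces and of Banach spaces into Hilbert spaces," *Israel J. Math.*, vol. 52, 1985.

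[12] Y. de Cornulier, R. Tessera, and A. Valette, "Isometric group actions on Hilbert spaces: Growth of cocycles," *Geom. Funct. Anal.*, vol. 17, 2007.

[13] M. Burger, "Kazhdan constants for SL(3,Z)," *J. Reine Angew. Math.*, vol. 413, 1991.

[14] M. Calvo and J. M. Oller, "A distance between multivariate normal distributions based in an embedding into the Siegel group," *J. Multivariate Anal.*, vol. 35, 1990.

[15] L. Goldstein, "Bounds on the constant in the mean central limit theorem," *Ann. Probab.*, vol. 38, 2010.

## Appendix A. Lemma A.1 and Its Proof

**Lemma A.1.** *The function $B=-\log\beta$ is convex, with $B(0)=0$ and $\frac14\le B'\le\frac12$. For all $P,Q\in\mathcal G_n$,*

$$\beta\big(\mathrm{KL}(P\|Q)\big)\le\mathrm{BC}(P,Q)\le\big(1+\tfrac12\mathrm{KL}(P\|Q)\big)^{-1/4}.$$

*Proof.* First let $P=\mathcal N(\mu,\lambda)$ and $Q=\mathcal N(0,1)$. Then

$$\mathrm{KL}=x+\frac{\mu^2}2,\qquad-\log\mathrm{BC}=y+\frac{\mu^2}{4(1+\lambda)},$$

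where $x=\frac12(\lambda-1-\log\lambda)$ and $y=\frac12\log\frac{1+\lambda}{2\sqrt\lambda}$. On each side of $\lambda=1$ we have $dy/dx=1/(2+2\lambda)$.

For $\lambda\le1$ we have $y=B(x)$. So $B'(x)=1/(2+2w_1(2x))$, which proves the claims about $B$. For $\lambda\ge1$ we get $y\le x/4\le B(x)$. In both cases $\lambda\ge w_1(2x)$, so

$$-\log\mathrm{BC}\le B(x)+\frac{\mu^2}2B'(x)\le B(\mathrm{KL}).$$

In the other direction, $(\lambda-1)^2/\lambda\ge\lambda-1-\log\lambda$ gives

$$\mathrm{BC}^{-4}=\frac{(1+\lambda)^2}{4\lambda}e^{\mu^2/(1+\lambda)}\ge1+\frac{(\lambda-1)^2}{4\lambda}+\frac{\mu^2}4\ge1+\frac{\mathrm{KL}}2.$$

In dimension $n$, an affine change of variables makes $Q$ standard and $P$ a product. Then KL adds and BC multiplies over coordinates. The lemma follows because $B$ is superadditive and $\prod(1+a_i)\ge1+\sum a_i$ for $a_i\ge0$. ∎

## Appendix B. Lemmas B.1 and B.2 and Their Proofs

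**Lemma B.1.** *Let $\varphi$ be regular. There is a random vector $X\in\mathbb R^n$, whose law is invariant under coordinate sign changes, with the following property. Let $\Sigma\succeq0$, $v\sim\mathcal N(0,\Sigma)$ and $\chi(x)=e^{-x^\top\Sigma x/2}$. Then $\mathbb E\varphi(I,v)=\mathbb E\chi(X)$. Moreover,*

$$\mathbb E\,\varphi(L,v)\le\tfrac12\,\mathbb E\,(\chi f)(X)+\tfrac12\,\mathbb E\,(\chi/f)(L^{-\top}X)\tag{2}$$

*for every invertible lower triangular $L$ and every positive Borel function $f$ with $f$ and $1/f$ bounded.*

*Proof.* Regard $\Gamma_n$ as a discrete group. The GNS construction [8, App. C] gives a unitary representation $\pi$ and a cyclic unit vector $\xi$ with $\varphi(g)=\langle\pi(g)\xi,\xi\rangle$. If $g$ has linear part $L$, then $g^{-1}(I,v)g=(I,L^{-1}v)$. Hence

$$\langle\pi(I,v)\pi(g)\xi,\pi(g)\xi\rangle=\varphi(I,L^{-1}v).\tag{3}$$

By (3) and cyclicity, $v\mapsto\pi(I,v)$ is strongly continuous. The spectral theorem [8, App. D] then gives $\pi(I,v)=\int e^{i\langle v,x\rangle}\,d\Pi(x)$ for a projection-valued measure $\Pi$ on $\mathbb R^n$. Write $\Pi[f]=\int f\,d\Pi$.

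Let $X$ have law $\langle\Pi(\cdot)\xi,\xi\rangle$. By (3), the corresponding measure for $\xi'=\pi(L,0)\xi$ is the law of $L^{-\top}X$. If $L$ is a sign matrix, then $\varphi(L,0)=1$ forces $\xi'=\xi$. This gives the sign invariance.

Since $(L,v)=(I,v)(L,0)$,

$$\mathbb E\varphi(L,v)=\langle\Pi[\chi]\xi',\xi\rangle=\big\langle\Pi[\sqrt{\chi/f}\,]\xi',\ \Pi[\sqrt{\chi f}\,]\xi\big\rangle.$$

Taking $L=I$ gives the identity. The inequality $|\langle a,b\rangle|\le\frac12\|a\|^2+\frac12\|b\|^2$ gives (2). ∎

**Lemma B.2.** *In Lemma B.1, suppose that $\varphi(I,v)\le\omega$ for $|v|\ge S$. Let $D\succeq0$ be diagonal and have $N\ge1$ entries equal to $1/(2N)$. Then for $0<\delta<1/2$,*

$$\mathbb P\big(X^\top DX\le\delta^3/S^2\big)\le\omega+4\delta.$$

*Proof.* Take $v\sim\mathcal N(0,S^2D/\delta^2)$. For $0<x<1$, Chernoff's bound gives $\mathbb P(\chi^2_N\le xN)\le(xe^{1-x})^{N/2}\le\sqrt{ex}$. With $x=2\delta^2$, this yields $\mathbb P(|v|<S)\le3\delta$. Hence

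$$\mathbb E\exp\Big(-\frac{S^2X^\top DX}{2\delta^2}\Big)=\mathbb E\varphi(I,v)\le\omega+3\delta.$$

On the event in the statement, the exponential is at least $1-\delta/2$. ∎

## Appendix C. Lemmas C.1 and C.2 and Their Proofs

Let $I_1,\dots,I_{p+1}$ be consecutive intervals in $\{1,\dots,n\}$, each of length $N_0$. Fix $a,b>0$. For $0\le j\le p$, define

$$Y_j(x)=\sum_{i=j+1}^{p+1}2^{j-i}M_{I_i}(x)=x^\top D_jx,\qquad V_j=a+Y_j.$$

The matrix $D_j$ is diagonal, is supported on the coordinates after $I_j$, and has trace at most $1$. Its entries on $I_{j+1}$ equal $1/(2N_0)$, so Lemma B.2 applies to it.

**Lemma C.1.** *For every $x\in\mathbb R^n$ and $h>0$,*

$$\sum_{j=1}^p\mathbf 1_{\{Y_j\le b\}}\min\Big\{\log\Big(1+\frac{M_{I_j}}{V_j}\Big),\,h\Big\}\le p\log2+h+\log\Big(1+\frac ba\Big).$$

*Proof.* Put $H_j=\log\min\{V_j,(a+b)e^h\}$. Since $2V_{j-1}\ge V_j+M_{I_j}$, the number $H_{j-1}-H_j+\log2$ is always nonnegative. If $Y_j\le b$, then $H_j=\log V_j\le\log(a+b)$, and this number is at least the minimum in the statement. Sum over $j$ and use $H_0-H_p\le h+\log(1+b/a)$. ∎

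Now let $N_0=q^m$, with integers $q\ge2$ and $m\ge1$. For $0\le i<m$, divide $I_j$ into $q^i$ equal intervals, called *windows* of level $i$. Each window $W$ splits into $q$ equal consecutive *cells* $W_1,\dots,W_q$. Call $W$ *flat* at $x$ if

$$|M_{W_l}-M_{W_q}|\le\frac{V_j+M_{W_q}}q\qquad(1\le l\le q).$$

**Lemma C.2.** *For every random vector $X$, there are a deterministic index $1\le j\le p$ and a deterministic window $W\subset I_j$ such that*

$$\mathbb P\big(Y_j(X)\le b,\ W\text{ is not flat at }X\big)\le\frac{A_q}{m}\Big(1+\frac{m+\log(1+b/a)}p\Big),$$

*where $A_q$ depends only on $q$.*

*Proof.* Fix $x$. For $W\subset I_j$, put $y_l=(V_j+M_{W_l})/(V_j+M_W)$ and

$$e(W)=-\frac1q\sum_{l=1}^q\log y_l.$$

The $y_l$ have average $1$, so $e(W)$ is the KL divergence from the uniform distribution to $(y_l/q)_l$. By Pinsker's inequality, there is $A_q\ge1$ such that $e(W)<1/A_q$ implies $|y_l/y_q-1|\le1/q$ for all $l$. This last condition is flatness. The indicator that $W$ is not flat is therefore at most $A_q\min\{e(W),1\}$.

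Let $E_i$ be the average of $\log(V_j+M_W)$ over the intervals of level $i$, with single coordinates as level $m$. The average of $e(W)$ at level $i$ is $E_i-E_{i+1}$. These differences sum to $E_0-E_m\le\log(1+M_{I_j}/V_j)$.

Choose a level uniformly from $\{0,\dots,m-1\}$, and then a uniform window of that level. The mean of $\min\{e(W),1\}$ is at most

$$\frac1m\min\big\{\log(1+M_{I_j}/V_j),\,m\big\}.$$

Multiply by $\mathbf 1_{\{Y_j\le b\}}$, average over $j$, and apply Lemma C.1 with $h=m$. Finally, take the expectation at $x=X$ and select the pair $(j,W)$ with the smallest probability. ∎

## Appendix D. Proof of Lemma IV.1

We use the mean central limit theorem [15]. If $\xi_k$ are independent and centered, with total variance $s^2>0$, then the Wasserstein-1 distance between $\sum\xi_k$ and $\mathcal N(0,s^2)$ is at most $s^{-2}\sum\mathbb E|\xi_k|^3$. For $\xi_k=\pm c_k$ with fair signs, this is at most $\max_k|c_k|$.

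**Step 1: Parameters.** Fix $\lambda\in(w_1(2\Delta),1)$ and $\delta\in(0,1/2)$. Set

$$\epsilon=\Delta-\tfrac12(\lambda-1-\log\lambda)>0,\qquad\eta=\delta\epsilon,\qquad a=\frac{\delta^3}{S_n^2},\qquad b=\frac2\eta\log\frac1\delta.$$

Constants in $O(\cdot)$ below depend only on $\Delta,\lambda,\delta$.

Fix $q\ge2$ and $m\ge1$. For large $n$, let $p=\lfloor n/q^m\rfloor-1$, and let $X$ be the vector that Lemma B.1 associates with $\varphi_n$. Take $j$ and $W$ from Lemma C.2, and write $Y=Y_j$ and $D=D_j$.

Let $p_0=\mathbb P(Y(X)\le a)$, and let $p_1$ be the probability in Lemma C.2. Since $\log(1+b/a)=o(n)$, Lemmas B.2 and C.2 give

$$p_0\le\omega+4\delta,\qquad\limsup_np_1\le A_q/m.\tag{4}$$

**Step 2: A triangular matrix.** Let $J=W_1\cup\dots\cup W_{q-1}$, $N=|J|$ and $u=N^{-1/2}\mathbf 1_J$. Put $\nu=1/\lambda-1$. By Cholesky factorization, there is an upper triangular $U_0$, equal to the identity outside the block $J\times J$, with

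$$U_0U_0^\top=I+\nu uu^\top.$$

The vector $z=U_0^\top u$ is supported on $J$. It satisfies $|z|^2=1/\lambda$ and $U_0(\lambda z)=u$.

Use primes for restriction to the last $i$ coordinates of $J$. Triangularity gives $U_0'(\lambda z')=u'$ and $U_0'U_0'^\top=I+\nu u'u'^\top$. Therefore

$$\lambda^2|z'|^2=u'^\top(I+\nu u'u'^\top)^{-1}u'=G(i/N),\qquad G(s)=\frac s{1+\nu s}.$$

The derivative of $G$ is bounded and Lipschitz on $[0,1]$. Taking successive differences shows that

$$Nz_k^2=O(1),\quad\text{and }Nz_k^2\text{ varies by }O(1/q)\text{ on each cell in }J.\tag{5}$$

The same holds trivially for $u$.

For a vector $t$ supported after $I_j$, put $U=U_0+ut^\top$ and $L=U^{-\top}$. The matrix $U$ is upper triangular, and $U^{-1}=U_0^{-1}-\lambda zt^\top$. These two terms occupy disjoint entries, so $\|L\|_F^2=n-1+\lambda+\lambda|t|^2$. Also $\det(LL^\top)=\lambda$. Hence

$$\kappa(L,v)=\Delta-\epsilon+\tfrac12(\lambda|t|^2+|v|^2).$$

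In particular, $\kappa(L,v)\le\Delta$ when $|t|^2\le\epsilon$ and $|v|^2\le\epsilon$.

Take $t,v\sim\mathcal N(0,\eta D)$, independent of each other and of $X$. By Markov's inequality, each of these two conditions holds with probability at least $1-\delta$.

**Step 3: A test function.** Define

$$F(s)=\min\big\{1/\delta,\ \lambda^{1/4}e^{(1-\lambda)s^2/4}\big\},\qquad\beta_\lambda=\Big(\frac{2\sqrt\lambda}{1+\lambda}\Big)^{1/2}.$$

Both $F$ and $1/F$ are bounded and Lipschitz, and $F$ is nondecreasing in $|s|$. The second entry of the minimum is the square root of the density ratio of $\mathcal N(0,1/\lambda)$ to $\mathcal N(0,1)$. These two laws have Bhattacharyya coefficient $\beta_\lambda$. So for $Z\sim\mathcal N(0,1)$ and $0\le s\le1$,

$$\mathbb EF(sZ)\le\beta_\lambda,\qquad\mathbb E\frac1{F(Z/\sqrt\lambda)}\le\beta_\lambda+\delta.\tag{6}$$

Write $M=M_{W_q}$ and $r=(M+\lambda\eta Y)^{1/2}$. Let $f(x)=F(\langle u,x\rangle/r(x))$ if $a<Y(x)\le b$, and let $f(x)=1$ otherwise. The matrix $U$ changes only coordinates in $J$, so it preserves $M$, $Y$ and $r$.

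Apply (2) for each fixed $t$, with $\chi=e^{-\eta Y/2}$. Its left side is at least $(1-\delta)\alpha$ when $|t|^2\le\epsilon$. Integrating the right side over $t$ gives

$$\alpha-2\delta\le\mathbb E[\chi(X)\Theta],\qquad\Theta=\frac{f(X)}2+\frac1{2f(UX)}.$$

Outside $\{a<Y\le b\}$ we have $\Theta=1$, and on $\{Y>b\}$ we have $\chi\le\delta$. Thus

$$\alpha\le p_0+3\delta+\mathbb E\big[\Theta\,\mathbf 1_{\{a<Y\le b\}}\big].\tag{7}$$

**Step 4: Normal approximation.** Condition on $(|X_k|)_k$. This fixes $M,Y,r$ and whether $W$ is flat. The signs of the coordinates remain independent and fair.

Suppose that $a<Y\le b$ and $W$ is flat. Then $V_j\le2Y=O(r^2)$, so $M_{W_l}=M+O(r^2/q)$ for every $l$. By (5), for $y\in\{u,z\}$,

$$\sum_ky_k^2X_k^2=|y|^2M+O(r^2/q),\qquad\max_ky_k^2X_k^2=O(r^2/q).$$

The second estimate uses $X_k^2\le NM_{W_l}/(q-1)$ for $k\in W_l$. By the mean central limit theorem, $\langle y,X\rangle/r$ is within Wasserstein distance $O(q^{-1/2})$ of $\mathcal N(0,|y|^2M/r^2)$. For $y=u$, this variance is at most $1$.

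Next, $\langle u,UX\rangle=\langle z,X\rangle+\langle t,X\rangle$. Given $X$, the last term has law $\mathcal N(0,\eta Y)$, so it is conditionally independent of the signs. Hence $\langle u,UX\rangle/r$ is within $O(q^{-1/2})$ of the centered Gaussian with variance

$$\frac{M/\lambda+\eta Y}{r^2}=\frac1\lambda.$$

By (6), the conditional mean of $\Theta$ is at most $\beta_\lambda+\delta+O(q^{-1/2})$.

When $W$ is not flat, we use $\Theta=O(1)$. Then (7) and (4) give

$$\begin{aligned}\alpha&\le p_0+(1-p_0)\beta_\lambda+4\delta+O(q^{-1/2})+O(p_1)\\&\le\omega+(1-\omega)\beta_\lambda+8\delta+O(q^{-1/2})+O(p_1).\end{aligned}$$

Let $n\to\infty$, then $m\to\infty$, then $q\to\infty$, then $\delta\to0$, and finally $\lambda\downarrow w_1(2\Delta)$. ∎

## Appendix E. Lemma E.1 and Its Proof

**Lemma E.1.** *Let $0<\Delta'<\Delta$, and let $\Phi$ be $\Delta$-admissible. Suppose $\|\Phi(P)-\Phi(Q)\|\ge K$ whenever $\Sigma_P=\Sigma_Q$ and $\mathrm{KL}(P\|Q)\ge T$. Then there is $\psi:\Gamma_n\to[0,\infty)$ such that $e^{-\tau\psi}$ is regular for every $\tau>0$, and:*

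1. *$\psi(g)\le1$ if $\kappa(g)\le\Delta'$;*
2. *$\psi(I,v)\ge K^2$ if $|v|\ge\sqrt{2T}+1$;*
3. *$\psi(I,v)\le C\log^2(2+|v|)$ for all $v$, and $\psi(I-te_j^\top,0)\le C\log^2(2+|t|)$ for all $t$ supported after coordinate $j$.*

*Proof.* **Chains.** Let $d(P,Q)$ be the least number of steps in a chain of Gaussians from $P$ to $Q$ whose consecutive members have KL divergence at most $\Delta$ in both directions. It is finite, as one sees by subdividing a continuous path. It is affine invariant, and $\|\Phi(P)-\Phi(Q)\|\le d(P,Q)$.

Suppose the means agree and $\Sigma_Q^{-1}\Sigma_P$ has at most two eigenvalues different from $1$, both in $[1/\Lambda,\Lambda]$. Geometric interpolation of these eigenvalues gives $d(P,Q)\le C(1+\log\Lambda)$. This applies to the pair $(I-te_j^\top,0)\gamma$ and $\gamma$, with $\Lambda=(1+|t|)^2$.

To join $\gamma$ to $\mathcal N(v,I)$, raise the variance along $v$ to $1+|v|^2/\Delta$, move the mean in one step, and lower the variance again. This takes at most $C\log(2+|v|)$ steps.

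**Smoothing.** For $\epsilon>0$, $y\in[0,1)^n$ and $P=\mathcal N(\mu,\Sigma)$, round the mean by setting

$$P_y=\mathcal N\big(\epsilon\Sigma^{1/2}\lfloor\epsilon^{-1}\Sigma^{-1/2}\mu+y\rfloor,\ \Sigma\big),$$

with the floor taken coordinatewise. The mean moves by at most $\epsilon\sqrt n$ in Mahalanobis distance. Both divergences between $P$ and $P_y$ are therefore at most $n\epsilon^2/2$.

Choose $\epsilon$ so small that $\epsilon\sqrt n\le1/2$, that $n\epsilon^2/2\le\Delta$, and that

$$\mathrm{KL}(P\|Q)\le\Delta'\ \Longrightarrow\ \mathrm{KL}(P_y\|Q_y)\le\Delta.$$

The last requirement can be met by applying (1) twice along $P_y,P,Q,Q_y$. Define

$$\Psi(P,Q)=\int_{[0,1)^n}\|\Phi(P_y)-\Phi(Q_y)\|^2\,dy.$$

The integrand is a step function. The kernel $\Psi$ is a squared Hilbert distance, and $\Psi\le(d+2)^2$. Also $\Psi\le1$ on pairs with $\mathrm{KL}\le\Delta'$.

Suppose $P,Q$ have equal covariance and their means are at Mahalanobis distance $s$. If $s\ge\sqrt{2T}+1$, then $\Psi(P,Q)\ge K^2$. The set of $y$ with $P_y\ne Q_y$ has measure at most $\sqrt n\,s/\epsilon$. So for $s^2\le2\Delta$,

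$$\Psi(P,Q)\le9\sqrt n\,s/\epsilon.\tag{8}$$

**Averaging.** The group $\Gamma_n$ is solvable. It therefore has a right-invariant mean $\mathfrak m$ defined on all bounded functions [8, App. G]. Put

$$\psi(g)=\mathfrak m_h\,\Psi(hg\gamma,h\gamma).$$

The averaged function is bounded by $(d(g\gamma,\gamma)+2)^2$. Right invariance gives $\psi(g_1^{-1}g_2)=\mathfrak m_h\Psi(hg_2\gamma,hg_1\gamma)$. Hence $\psi$ is conditionally negative definite, and $e^{-\tau\psi}$ is positive definite by Schoenberg's theorem [8, App. C].

Sign matrices fix $\gamma$, so $\psi$ vanishes on them. By (8), $\psi(I,v)\to0$ as $v\to0$. Thus $e^{-\tau\psi}$ is regular. The bounds on $\Psi$ above depend only on affine invariants of the pair, so they give properties 1–3. ∎

## Appendix F. Lemma F.1 and Its Proof

**Lemma F.1.** *Let $\sigma>0$ and $0<\theta\le1-e^{-2\sigma}$. There is a map $\Phi$ from $\mathcal G_n$ to the unit sphere of $L^2(\mathbb R^{2n})$ such that $k(P,Q)=\langle\Phi(P),\Phi(Q)\rangle$ satisfies:*

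1. *$k(P,Q)\ge\beta((1-\theta)\Delta)-C\theta^2/\sigma^2$ if $\mathrm{KL}(P\|Q)\le\Delta$;*
2. *$k(P,Q)\le(1+e^{-8\sigma n}T/4)^{-1/4}$ if $\mathrm{KL}(P\|Q)\ge T\ge ne^{4\sigma/\theta}$.*

*Proof.* Write $\Sigma_P=L_PL_P^\top$, with $L_P$ lower triangular and of positive diagonal. Let $s_P=(\theta\log(L_P)_{ii})_{i\le n}$. For $s\in\mathbb R^n$, put

$$E_P(s)=\operatorname{diag}\big(e^{s_i-s_{P,i}+3\sigma i}\big),\qquad P^s=\mathcal N\big(\mu_P,\ L_PE_P(s)^2L_P^\top\big).$$

Let $\rho(s)=\prod_i\rho_0(s_i)$, where $\rho_0(y)=\sigma^{-1/2}\cos(\pi y/2\sigma)\mathbf 1_{\{|y|\le\sigma\}}$. Then $\|\rho_0\|_2=1$ and $\|\rho_0'\|_2=\pi/(2\sigma)$.

Define $\Phi(P)(s,x)=\rho(s-s_P)\sqrt{p^s(x)}$, where $p^s$ is the density of $P^s$. This is a unit vector, and

$$k(P,Q)=\int\rho(s-s_P)\rho(s-s_Q)\,\mathrm{BC}(P^s,Q^s)\,ds.\tag{9}$$

Put $A=L_Q^{-1}L_P$, $v=L_Q^{-1}(\mu_P-\mu_Q)$ and $\ell_i=\log A_{ii}$. Then $s_P-s_Q=\theta\ell$ and $\mathrm{KL}(P\|Q)=\kappa_1+\kappa_2$, where

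$$\kappa_1=\tfrac12\sum_i(e^{2\ell_i}-1-2\ell_i),\qquad\kappa_2=\tfrac12\Big(\sum_{i>j}A_{ij}^2+|v|^2\Big).$$

We also have $\mathrm{KL}(P^s\|Q^s)=\kappa(E_Q^{-1}AE_P,\ E_Q^{-1}v)$. In this expression, $\ell_i$ is replaced by $(1-\theta)\ell_i$. Wherever the integrand in (9) is nonzero, each $v_i$ and each $A_{ij}$ with $i>j$ is multiplied by a factor in $[e^{-4\sigma n},e^{-\sigma}]$. By convexity of $e^x-1-x$,

$$e^{-8\sigma n}\kappa_2\le\mathrm{KL}(P^s\|Q^s)\le(1-\theta)\kappa_1+e^{-2\sigma}\kappa_2\le(1-\theta)\mathrm{KL}(P\|Q).\tag{10}$$

Suppose $\mathrm{KL}(P\|Q)\le\Delta$. Each $\ell_i$ then lies in a bounded interval on which $e^{2\ell_i}-1-2\ell_i\ge c\ell_i^2$, so $|\ell|^2\le C$. Moreover,

$$1-\langle\rho_0,\rho_0(\cdot-y)\rangle=\tfrac12\|\rho_0-\rho_0(\cdot-y)\|_2^2\le\frac{\pi^2y^2}{8\sigma^2}.$$

The weight $\rho(s-s_P)\rho(s-s_Q)$ in (9) therefore has integral at least $1-C\theta^2/\sigma^2$. Lemma A.1 and (10) give property 1.

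Now suppose $\mathrm{KL}(P\|Q)\ge T\ge ne^{4\sigma/\theta}$ and $k(P,Q)\ne0$. Then $|\ell_i|\le2\sigma/\theta$ for all $i$, so $\kappa_1\le\frac n2e^{4\sigma/\theta}\le T/2$. Thus $\kappa_2\ge T/2$. The weight in (9) has integral at most $1$, so Lemma A.1 and (10) give property 2. ∎

## Appendix G. Proof of Theorem IV.2

For the Hellinger map, $\|\Phi(P)-\Phi(Q)\|^2=(1-\mathrm{BC}(P,Q))/(1-\beta(\Delta))$. By Lemma A.1 it is $\Delta$-admissible, and it shows that

$$R_n(\Delta,T)^2\ge\frac{1-(1+T/2)^{-1/4}}{1-\beta(\Delta)}.\tag{11}$$

Hence $\liminf_nR_n(\Delta,T_n)\ge R^*(\Delta)$.

Suppose $\log T_n=o(n)$, and let $0<K<\limsup_nR_n(\Delta,T_n)$. Fix $\Delta'\in(0,\Delta)$ and $\tau>0$. For infinitely many $n$, Lemma E.1 applies with this $K$ and gives a function $\psi_n$. Apply Lemma IV.1 to $e^{-\tau\psi_n}$, with $\Delta'$ in place of $\Delta$ and with

$$\alpha=e^{-\tau},\qquad\omega=e^{-\tau K^2},\qquad S_n=\sqrt{2T_n}+1.$$

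The conclusion reads

$$(1-e^{-\tau K^2})(1-\beta(\Delta'))\le1-e^{-\tau}.$$

Divide by $\tau$, let $\tau\to0$, and then let $\Delta'\uparrow\Delta$. This gives $K\le R^*(\Delta)$ and proves part 1.

If $\log T_n$ is not $o(n)$, there is $\sigma>0$ with $T_n\ge e^{9\sigma n}$ for infinitely many $n$. By Lemma A.1, the derivative of $\beta$ at $\Delta$ is negative. So for a sufficiently small fixed $\theta$,

$$\alpha:=\beta((1-\theta)\Delta)-C\theta^2/\sigma^2>\beta(\Delta).$$

Along these $n$, the kernel of Lemma F.1 is at least $\alpha$ on pairs with $\mathrm{KL}\le\Delta$. It tends to $0$ uniformly on pairs with $\mathrm{KL}\ge T_n$. Dividing its feature map by $\sqrt{2-2\alpha}$ gives

$$\limsup_nR_n(\Delta,T_n)\ge(1-\alpha)^{-1/2}>R^*(\Delta).\qquad∎$$

## Appendix H. Proof of Theorem IV.3

**Lower bound.** If $\log T<8n$, inequality (11) suffices. Otherwise, put $\sigma=(\log T)/(8n)\ge1$ and $\theta=1-e^{-2\sigma}>4/5$. Then $ne^{4\sigma/\theta}\le e^{6\sigma n}\le T$.

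The kernel of Lemma F.1 is at most $(5/4)^{-1/4}$ on pairs with $\mathrm{KL}\ge T$. Lemma A.1 gives $1-\beta(x)\le x/2$. So on pairs with $\mathrm{KL}\le\Delta$,

$$1-k\le\tfrac12\Delta e^{-2\sigma}+C\sigma^{-2}\le C\sigma^{-2}.$$

Rescaling the map gives $R_n(\Delta,T)\ge c\sigma$.

**Upper bound.** Let $K<R_n(\Delta,T)$. We may assume $K\ge K_0$, a large constant depending only on $\Delta$. Take $\psi$ from Lemma E.1 with $\Delta'=\Delta/2$, and put $S=\sqrt{2T}+1$. Properties 2 and 3 give $K\le C\log(2+S)$, which settles the case $n\le5$.

Let $n\ge6$. Put $\varphi=e^{-5\psi/K^2}$ and take $X$ from Lemma B.1. Use the notation of Appendix C with

$$N_0=1,\qquad p=n-1,\qquad a=10^{-6}/S^2,\qquad b=1.$$

Fix $1\le j\le p$. Since $e^{-5}<0.01$, Lemma B.2 with $\delta=0.01$ gives $\mathbb P(Y_j\le a)\le0.05$. For $v\sim\mathcal N(0,D_j)$ we have $\mathbb E|v|^2\le1$, so property 3 gives

$$\mathbb E(1-e^{-Y_j/2})=1-\mathbb E\varphi(I,v)\le C/K^2.$$

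Hence $\mathbb P(Y_j>1)\le0.05$ if $K_0$ is large.

Put $\Lambda=e^{c_1K}$. Let $t\sim\mathcal N(0,\Lambda^2D_j)$ be independent of $X$, and let $L=I-te_j^\top$. By property 3,

$$\varphi(L,0)\ge1-CK^{-2}\log^2(2+|t|).$$

Since $\log(2+|t|)\le c_1K+\log(2+|t|/\Lambda)$, the right side has mean at least $0.9$ if $c_1=c_1(\Delta)$ is small and $K_0$ is large.

The map $L^{-\top}$ adds $\langle t,X\rangle$ to $X_j$ and fixes the other coordinates. Given $X$, this increment has law $\mathcal N(0,\Lambda^2Y_j)$. Consider the set

$$\mathcal E=\{x:\ Y_j(x)>a,\ x_j^2\le\Lambda Y_j(x)\}.$$

Bounding the normal density by its maximum gives $\mathbb P(L^{-\top}X\in\mathcal E)\le\Lambda^{-1/2}$.

Apply (2) with $\Sigma=0$, taking $f=1/2$ on $\mathcal E$ and $f=1$ elsewhere. Averaging over $t$ gives

$$0.9\le1-\tfrac14\mathbb P(X\in\mathcal E)+\tfrac12\Lambda^{-1/2}.$$

Thus $\mathbb P(X\in\mathcal E)\le0.5$ if $K_0$ is large.

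With probability at least $0.4$, we therefore have $a<Y_j\le1$ and $X_j^2>\Lambda Y_j\ge\Lambda V_j/2$. This holds for each $j$. Take expectations in Lemma C.1 with $h=\log(\Lambda/2)$:

$$0.4\,ph\le p\log2+h+\log(1+1/a).$$

Since $p\ge5$, it follows that $0.2\,h\le\log2+p^{-1}\log(1+1/a)$. Finally, $h=c_1K-\log2$ and $\log(1+1/a)\le C\log T$. Hence $K\le C(1+(\log T)/n)$. ∎
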